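# A Short Convergence Proof for Distributionally Robust SDDP with Full-Support Sampling and Vertex Trial Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Silva, Valladão and Homem-de-Mello solve distributionally robust multistage linear programs by a variant of stochastic dual dynamic programming that keeps deterministic upper and lower bounds. We give a short, self-contained proof that, with probability one, the bounds meet after finitely many iterations. The proof treats both bounds with one chain of inequalities, and it allows arbitrary dual solutions because it counts faces of the true value functions instead of cuts. We assume that the algorithm is well defined, that every scenario can be sampled, and that the forward step returns vertex solutions. The original statement asks only for an irreducible transition matrix and says nothing about ties. Two examples show that it needs correction on both points.

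**Keywords** Stochastic programming · Distributionally robust dynamic optimization · Stochastic Dual Dynamic Programming · Finite convergence

## 1 Introduction

Multistage stochastic linear programs are commonly solved by the Stochastic Dual Dynamic Programming (SDDP) algorithm of [7]. In a maximization problem, its cutting planes bound the value functions from above. A bound from below is usually estimated by simulation, which is impractical when the probabilities are chosen by an adversary. For this reason, Silva, Valladão and Homem-de-Mello [12] equip their distributionally robust Markov model with a deterministic lower bound, related to those of [8, 1]. Their main theorem [12, Theorem 6] states that at some iteration the two bounds agree along a trajectory.

The proof in [12] has two parts. For the upper bound it appeals to Philpott and Guan [9]. That argument, like those in [11, 4], first shows by induction over the dual subproblems that extreme-point dual solutions can produce only finitely many cuts. It then waits until the cuts stop changing, and shows by a further induction that the resulting policy is optimal. The lower bound is treated afterwards, by one more induction.

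Our goal is to replace these steps with a single argument. A cut touches the hypograph of the true value function in a face, so a cut that removes the error at some point touches a *new* face. Likewise, a vertex solution at which the cuts have no error is a vertex of the *true* subproblem. The true model has finitely many faces and vertices, and this is all the finiteness we need. We never count cuts, examine a dual polyhedron, or show that the approximations stop changing.

Some of the ingredients are known. Passing accuracy from the successors of a point back to the point is the common step of [9, 11], of the saturation argument in [5], and of the two-sided analyses in [1, 13]. The relation between Benders cuts and faces is familiar from cut selection [2], and a count of faces limits the number of exact cuts in a two-stage method in [3, Appendix A.2]. We have not seen such a count applied to SDDP, where a cut need not touch the true value function at all. The complexity results in [5, 13, 6] concern a positive tolerance, whereas here the gap must be exactly zero.

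The contributions of this paper can be summarized as follows.

(i) We prove the conclusion of [12, Theorem 6] for all stages, all Markov states and all sufficiently late iterations. We assume that every scenario has positive sampling probability and that the forward step returns vertices, as the simplex method does. No convergence result is quoted, and the dual solutions are unrestricted.

(ii) We show that neither assumption can simply be dropped, so the theorem is false as literally stated. The proof in [12] uses the first assumption, but infers it from irreducibility, which is not enough. The second is a solver convention that is explicit in [4] and absent from [12].

## 2 A distributionally robust dynamic model

We begin with the discretized model of [12]. A Markov chain has finite state space $\mathcal K$ and nominal transition vectors $\hat p_j$, $j\in\mathcal K$. The ambiguity set $\mathcal P_j$ consists of the probability vectors $p$ with $\frac12\|p-\hat p_j\|_1\le\Delta$. In state $j$, the data of stage $t$ equal $\xi_t^j(s)$ with probability $q_j(s)>0$, where $s$ ranges over a finite set $\mathcal S_j$.

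We call $\omega=(j,s)$ an *outcome* and $(\omega_1,\dots,\omega_T)$ a *scenario*. Stage $0$ has one outcome $\omega_0$, which specifies the initial Markov state, and a dummy previous decision $x_{-1}$.

Let $V=(V^k)_{k\in\mathcal K}$ be a vector of future value functions. Given the previous decision $x$ and an outcome with state $j$ and data $\xi$, stage $t$ chooses a decision $y$ to maximize

$$f_t(y,\xi)+\min_{p\in\mathcal P_j}\sum_{k\in\mathcal K}p(k)V^k(y).$$

Here $f_t(\cdot,\xi)$ is affine. The decision is subject to linear constraints in $(x,y)$ and to a robust CV@R constraint, which is linear once auxiliary variables are added.

The algorithm works with the inner minimum replaced by its linear programming dual. That dual maximizes $\sum_k\hat p_j(k)(\theta_k^+-\theta_k^-)-\eta-2\Delta\lambda$ subject to

$$\theta_k^\pm\ge0,\qquad \theta_k^++\theta_k^-=\lambda,\qquad \theta_k^+-\theta_k^--\eta\le V^k(y),\qquad k\in\mathcal K .$$

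Collecting all auxiliary variables in $u$, we can write the stage problem [12, (26)–(35)] as

$$\max_{w\in F_{t,\omega}(x;V)}c_{t,\omega}(w),\qquad F_{t,\omega}(x;V):=\{w=(y,u):\ (x,w)\in P_{t,\omega},\ \ G_tw\le V(y)\}. \tag{1}$$

Here $c_{t,\omega}$ is affine, $P_{t,\omega}$ is a polyhedron and $G_t$ is a matrix. Vector inequalities are componentwise. The last stage has no future term, so we set $G_T=0$ and let every value function or bound with index $T+1$ be zero. The convergence proof uses only the form (1).

The expected value functions $\mathcal Q_t=(\mathcal Q_t^j)_{j\in\mathcal K}$ are defined for $t=T,\dots,1$ by

$$\mathcal Q_t:=\mathcal B_t\mathcal Q_{t+1},\qquad (\mathcal B_tV)^j(x):=\sum_{s\in\mathcal S_j}q_j(s)\max_{w\in F_{t,(j,s)}(x;V)}c_{t,(j,s)}(w), \tag{2}$$

where an infeasible problem has value $-\infty$.

Let $D_t$ be the set of feasible decisions at stage $t$. That is, $D_{-1}=\{x_{-1}\}$, and $y\in D_t$ if $(x,y,u)\in P_{t,\omega}$ for some $x\in D_{t-1}$, $\omega$ and $u$. Raising $V$ enlarges the feasible set in (1), so $\mathcal B_t$ is *monotone*: if $V\le V'$ everywhere (or on $D_t$), then $\mathcal B_tV\le\mathcal B_tV'$ everywhere (or on $D_{t-1}$).

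As in [12], we require the model and the algorithm below to be well defined.

**Assumption 1.** *Each $\mathcal Q_t^j$ is finite and $L$-Lipschitz in the 1-norm on the convex hull of $D_{t-1}$. Every linear program that the algorithm may have to solve has an optimal solution.*

We use two textbook facts [10, Section 19]. First, a polyhedron has finitely many faces, and in particular finitely many vertices. Second, projections of polyhedra are polyhedra, and positive combinations of proper polyhedral concave functions are polyhedral. Applied to (2) for $t=T,\dots,1$, the second fact shows that each hypograph

$$H_t^j:=\{(x,v):v\le\mathcal Q_t^j(x)\}$$

is a polyhedron. Hence so is each $F_{t,\omega}(x;\mathcal Q_{t+1})$.

## 3 Solution methodology

In this section we recall the two bounds of [12], record their elementary properties, and prove that they meet.

### 3.1 Modified Stochastic Dual Dynamic Programming algorithm

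The *forward step* of iteration $\nu$ samples a scenario. For $t=0,\dots,T$, it obtains the trial decision $\hat x_t^\nu$ by solving (1) with $x=\hat x_{t-1}^\nu$ and $V=\overline{\mathcal Q}_{t+1}^{\nu-1}$. The first iteration may use any feasible trajectory. The solver's choice among optimal solutions may depend on everything that has happened so far, but not on outcomes that have yet to be used.

The *backward step* runs through $t=T,\dots,1$. For every $j$, it averages optimal dual solutions to obtain a *cut*, that is, an affine function $\ell_t^{j,\nu}$ such that

$$\ell_t^{j,\nu}\ge(\mathcal B_t\overline{\mathcal Q}_{t+1}^{\nu})^j\quad\text{everywhere, with equality at }\hat x_{t-1}^\nu. \tag{3}$$

We allow any affine function with this property. The upper bound [12, (40)] is

$$\overline{\mathcal Q}_t^{j,\nu}:=\min_{1\le i\le\nu}\ell_t^{j,i}. \tag{4}$$

We make two assumptions about the forward step.

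**Assumption 2.** *Each iteration samples independently of the past, and gives every scenario probability at least $\rho$, for a fixed $\rho>0$.*

Sampling from the nominal chain satisfies Assumption 2 when the transition matrix has positive entries, as in the case study of [12]. For any other matrix, it suffices to mix the sampling probabilities with uniform ones. This does not change the model (2).

**Assumption 3.** *The forward step returns a vertex of the feasible set of (1).*

This is a choice of solver and does not restrict the model of [12], whose feasible sets contain no line. Indeed, the nonnegative variables would be constant along a line, and constraints (28), (29), (32) and (33) of [12] then force the others to be constant.

### 3.2 Deterministic lower bound

The lower bound [12, (44)] is given by $\underline{\mathcal Q}_T^\nu:=\mathcal Q_T$ and, for $t=T-1,\dots,1$,

$$\underline{\mathcal Q}_t^{j,\nu}(x):=\max_{\mu\ge0,\ \sum_i\mu_i=1}\ \Big\{\sum_{i=1}^\nu\mu_i\,(\mathcal B_t\underline{\mathcal Q}_{t+1}^\nu)^j(\hat x_{t-1}^i)-L\Big\|x-\sum_{i=1}^\nu\mu_i\hat x_{t-1}^i\Big\|_1\Big\}. \tag{5}$$

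The next proposition collects the standard properties of the two bounds.

**Proposition 4.** *Suppose that Assumption 1 holds, and let $1\le t\le T$. Every cut satisfies $\ell_t^{j,\nu}\ge\mathcal Q_t^j$ everywhere. For $\nu\ge2$,*

$$\underline{\mathcal Q}_t^{\nu-1}\le\underline{\mathcal Q}_t^{\nu}\le\mathcal Q_t\le\overline{\mathcal Q}_t^{\nu}\le\overline{\mathcal Q}_t^{\nu-1}\quad\text{on }D_{t-1}, \tag{6}$$

$$\overline{\mathcal Q}_t^{\nu}\le\mathcal B_t\overline{\mathcal Q}_{t+1}^{\nu-1}\quad\text{and}\quad\mathcal B_t\underline{\mathcal Q}_{t+1}^{\nu-1}\le\underline{\mathcal Q}_t^{\nu}\quad\text{at }\hat x_{t-1}^\nu. \tag{7}$$

*Proof.* We argue backwards from index $T+1$, using the monotonicity of $\mathcal B_t$. By (3), we have $\ell_t^{j,\nu}\ge(\mathcal B_t\mathcal Q_{t+1})^j=\mathcal Q_t^j$. The upper bounds decrease with $\nu$ by (4), so the equality in (3) gives the first half of (7).

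The claims about the lower bound are trivial for $t=T$, so let $t<T$. Passing from $\nu-1$ to $\nu$ adds a point to (5) and, by induction, lowers no coefficient. Hence the lower bounds increase, and the choice $\mu_\nu=1$ gives the second half of (7). Finally, let $x\in D_{t-1}$ and $\bar x=\sum_i\mu_i\hat x_{t-1}^i$. By induction, concavity and the Lipschitz property, the objective in (5) is at most

$$\sum_i\mu_i\mathcal Q_t^j(\hat x_{t-1}^i)-L\|x-\bar x\|_1\le\mathcal Q_t^j(\bar x)-L\|x-\bar x\|_1\le\mathcal Q_t^j(x).\qquad\square$$

### 3.3 Convergence

We can now state and prove the main result.

**Theorem 5.** *Suppose that Assumptions 1–3 hold. With probability one, for all sufficiently large $\nu$,*

$$\overline{\mathcal Q}_{t+1}^{k,\nu}(\hat x_t^\nu)=\underline{\mathcal Q}_{t+1}^{k,\nu}(\hat x_t^\nu)\qquad\text{for all }t=0,\dots,T-1\text{ and }k\in\mathcal K, \tag{8}$$

*the forward step follows an optimal policy, and the stage-0 problem has the true optimal value under either bound.*

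*Proof.* We measure progress by *marking* objects of two kinds.

- *Faces.* The cut $\ell_t^{j,\nu}$ defines a valid inequality for $H_t^j$, so its graph meets $H_t^j$ in a face, possibly empty. We mark that face.
- *Corners.* Consider the trajectories $x_0,\dots,x_t$, along any scenario, in which each $x_\tau$ is the decision part of a vertex of the true feasible set $F_{\tau,\omega_\tau}(x_{\tau-1};\mathcal Q_{\tau+1})$. There are finitely many, and we call their endpoints $(t,x_t)$ corners. We mark a corner once $\overline{\mathcal Q}_{t+1}^\nu(x_t)=\underline{\mathcal Q}_{t+1}^\nu(x_t)$.

The total number $N$ of faces and corners is finite and depends only on the model.

At the start of iteration $\nu\ge2$, attach to each node $(\omega_0,\dots,\omega_t)$ of the scenario tree the solution $(y,u)$ that the forward step would return there. Call the node *exact* if $\overline{\mathcal Q}_{t+1}^{\nu-1}(y)=\mathcal Q_{t+1}(y)$, and *closed* if $\overline{\mathcal Q}_{t+1}^{\nu-1}(y)=\underline{\mathcal Q}_{t+1}^{\nu-1}(y)$. The leaves are exact and closed. Let $A_\nu$ be the event that some node is not closed. We claim that, on $A_\nu$, some scenario produces a new mark.

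If some node is not exact, put $W^i:=\mathcal Q$ for all $i$. Otherwise put $W^i:=\underline{\mathcal Q}^i$. Take a deepest node at which $\overline{\mathcal Q}^{\nu-1}$ and $W^{\nu-1}$ differ, say at stage $t-1$ with decision $x$. They agree at every child, so the optimal solution attached to each child stays feasible when $\overline{\mathcal Q}_{t+1}^{\nu-1}$ is replaced by $W_{t+1}^{\nu-1}$ in (1). This gives the second inequality below. If the sampled scenario passes through the chosen node, the others follow from (2), (6) and (7):

$$\overline{\mathcal Q}_t^{\nu}(x)\ \le\ \mathcal B_t\overline{\mathcal Q}_{t+1}^{\nu-1}(x)\ \le\ \mathcal B_tW_{t+1}^{\nu-1}(x)\ \le\ W_t^\nu(x)\ \le\ \overline{\mathcal Q}_t^{\nu}(x). \tag{9}$$

Thus equality holds throughout.

In the first case, $\overline{\mathcal Q}_t^{j,\nu}(x)=\mathcal Q_t^j(x)<\overline{\mathcal Q}_t^{j,\nu-1}(x)$ for some $j$. The point $(x,\mathcal Q_t^j(x))$ lies on the new cut and on no earlier one, so a new face of $H_t^j$ is marked.

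In the second case, every node is exact, so every attached solution belongs to the true feasible set. It is a vertex of the larger set defined by the upper bound, and hence a vertex of the true one. Therefore $(t-1,x)$ is a corner. It is marked now by (9). It was not marked before, because by (6) bounds that agree at a point continue to agree there. This proves the claim.

The event $A_\nu$ and the chosen node are determined before the scenario of iteration $\nu$ is sampled. By Assumption 2,

$$\rho\sum_{\nu\ge2}\mathbb P(A_\nu)\ \le\ \sum_{\nu\ge2}\mathbb P(\text{iteration }\nu\text{ produces a new mark})\ \le\ N .$$

So the number of events $A_\nu$ that occur has mean at most $N/\rho$, and is finite with probability one. In all later iterations every node is closed, and (6) gives (8). Each attached solution is then optimal under the upper bound and feasible under the lower bound. It is therefore optimal under both, and for the true problem, which lies between them. $\square$

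We close this section with two remarks on Assumption 3. First, it plays no part in the case $W=\mathcal Q$. That case alone shows that, with probability one, all nodes are eventually exact and the policy is optimal. For the present algorithm, this is the conclusion of [9], now with arbitrary optimal primal and dual solutions.

Second, the assumption serves only to place $x$ in a fixed finite set when all nodes are exact. Other conventions do this equally well. If the true stage problems have unique optimal decisions, any solver will do, since the decision at an exact node is optimal for the true problem. It is also enough that the cuts come from a fixed finite set and that each forward decision is determined by the set of cuts, the previous decision and the outcome.

## 4 Assessing the assumptions

We now show that Theorem 5 fails if Assumption 2 is weakened to irreducibility, or if Assumption 3 is omitted. In both examples all rewards are zero and the risk constraint is vacuous. The true value functions therefore vanish at feasible decisions, and we may take any $L>0$.

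### 4.1 Irreducibility is not enough

Let $\mathcal K=\{1,2,3\}$, with $\hat p_j(j)=0$ and $\hat p_j(k)=1/2$ for $k\ne j$. This chain is irreducible and aperiodic, and the forward step samples from it. Take $T=4$ and $0<\Delta\le1$. The constraints force $x_0=0\in\mathbb R^3$ and $x_t=x_{t-1}+e_j$ when the state at stage $t$ is $j$, where $e_j$ is the $j$th unit vector.

Fix $k$ and $\nu$. No sampled path visits $k$ twice in a row, so the $k$th coordinate of every $\hat x_2^i$ is at most $1$. By (5), every component of $\underline{\mathcal Q}_3^\nu(2e_k)$ is at most $-L$. Hence $(\mathcal B_2\underline{\mathcal Q}_3^\nu)^k(e_k)\le-L$.

Now evaluate (5) for $t=2$ at $e_k$, and let $m$ be the total weight of the trial points equal to $e_k$. The first term is at most $-Lm$, and the penalty is at least $L(1-m)$. Thus $\underline{\mathcal Q}_2^{k,\nu}(e_k)\le-L$.

The set $\mathcal P_k$ contains $(1-\Delta)\hat p_k+\Delta e_k$, and every $\hat x_0^i$ is zero. Consequently

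$$\underline{\mathcal Q}_1^{k,\nu}(0)=(\mathcal B_1\underline{\mathcal Q}_2^\nu)^k(0)\le-\Delta L<0\le\overline{\mathcal Q}_1^{k,\nu}(0).$$

At the only feasible initial decision, the gap stays positive for every state and every iteration.

### 4.2 Ties cannot be broken arbitrarily

Take one Markov state and $T=3$. Let $x_0\in[0,1]^2$, $x_1=(x_0,\xi_1)$ and $x_2=x_3=0$, where $\xi_1$ is uniform on $\{0,1\}$. Slack variables and zero coordinates put these constraints in the standard form of [12]. Assumption 2 holds. The zero cuts satisfy (3), and with them every $x_0$ is optimal. Suppose that the solver returns $\hat x_0^\nu=(1/\nu,1/\nu^2)$.

These points lie on a parabola, so none is a convex combination of the others. Let $\xi_1^i$ be the value sampled in iteration $i$. Then the unsampled successor $(\hat x_0^i,1-\xi_1^i)$ lies outside the convex hull of $\hat x_1^1,\dots,\hat x_1^\nu$, for every $\nu\ge i$.

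By (5), $\underline{\mathcal Q}_2^\nu$ is negative at that successor. Hence $\mathcal B_1\underline{\mathcal Q}_2^\nu(\hat x_0^i)<0$ for all $i\le\nu$. It follows that $\underline{\mathcal Q}_1^\nu<0=\overline{\mathcal Q}_1^\nu$ everywhere, at every iteration.

## 5 Conclusions

When every scenario can be sampled and the forward step returns vertices, finite convergence of both bounds in [12] follows from the chain (9). As long as a gap remains in the tree, an iteration marks a new face or corner of the true model with probability at least $\rho$. The resulting bound $N/\rho$ is generally at least exponential in the horizon and is not meant as an estimate of practical performance. Since the proof uses only the form (1), it applies unchanged to other polyhedral ambiguity sets.
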